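# The Price of Safely Learning Optimal Auctions: Tight Bounds against the True Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data does a seller need before she can rely on regularity? For $n$ independent bidders with values in $[1,H]$, learning a near-optimal auction takes $\tilde\Theta(n)$ samples if regularity is taken on faith, and $\tilde\Theta(nH)$ samples without it. A *testable* learner lies in between. It may reject irregular inputs, but whenever it accepts, its auction must be near-optimal for the actual distribution. Kher & Zampetakis (2025) showed that this is impossible for unbounded values and moved to a weaker benchmark. We keep the true benchmark and determine its cost. For $n\ge e^{\sqrt{\ln H}}$, and up to an additive $O(n\ln n)$, the number of samples needed for a $1-\epsilon$ fraction of the optimal revenue is

$$nH\big/n^{(1+o(1))\,\operatorname{artanh}(\sqrt\epsilon)/\ln\ln\ln H}.$$

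We also show that: 1) with about $n^{1-1/K}H$ samples, the best safe approximation ratio is $\Theta((\ln\ln H)^{2/K})$, 2) strong regularity can be used safely with only $O(n+H)$ samples, and 3) across sufficiently many separate markets, $\Theta(\ln\ln\ln H)$ samples per market are necessary and sufficient.

## 1. Introduction

Distributional assumptions let a learner draw conclusions about events it has never observed. In auction theory this role is played by *regularity* (Myerson, 1981). A regular distribution cannot hide much revenue in rare high values. For this reason a near-optimal auction for $n$ regular bidders can be learned from $\tilde O(n)$ samples, however large the values are. For arbitrary distributions on $[1,H]$, the same task takes $\tilde\Theta(nH)$ samples (Guo et al., 2019). Regularity thus saves a factor of $H$, and it does so by vouching for the part of the distribution that the seller has not seen.

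Testable learning (Rubinfeld & Vasilyan, 2023) asks whether a saving of this kind can be had without trusting the assumption. Kher & Zampetakis (2025) brought the question to mechanism design. They observed that no finite sample rules out a very rare and very large value, and they therefore compared their learner with the *regular distributions near the input*. This gives a positive result, but an accepted auction may still earn only a tiny fraction of what the input itself allows.

Once values are bounded, the impossibility becomes a quantitative problem. A rare high value forces about $H$ samples, and ignoring regularity costs about $nH$. The first bound would mean that regularity is nearly free to verify, and the second that it is useless to a cautious seller.

> *Question: How much of the benefit of regularity remains when the seller must **certify** that her auction is near-optimal for the true distribution?*

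**Our Contribution.** We answer this question with matching upper and lower bounds. The savings factor is $n^{\Theta(1/\ln\ln\ln H)}$, until the cost of learning with trust is reached, and we find the constant in the exponent. The tester saves samples by certifying a sum over bidders, using too little data to certify the individual terms.

### 1.1. Our Results

We require the following of a tester-learner pair (Definition 3).

> ▷ Soundness: On every product distribution $\mathbf D$, it is unlikely that the tester accepts while the learned auction earns much less than $OPT(\mathbf D)$.
>
> ▷ Completeness: On every regular product distribution, the tester is likely to accept.

**(1) The Sample Complexity of Safe Learning (Theorem 8).** Let $\beta=\operatorname{artanh}(\sqrt\epsilon)/\ln\ln\ln H$ and $n\ge e^{\sqrt{\ln H}}$. Every tester-learner that guarantees a $1-\epsilon$ fraction of the optimum uses at least $n^{1-(1+o(1))\beta}H$ samples. We give a polynomial-time pair that matches this up to an additive $O(n\ln n)$. So when $n$ is polynomial in $H$, regularity cannot safely save any fixed power of $n$. It saves the full factor of $H$, up to logarithms, once $n$ passes the threshold $H^{(1+o(1))/\beta}$.

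**(2) Samples vs Revenue (Theorem 9).** A polynomial saving is possible at a very small cost in revenue. With $n^{1-\tau}H$ samples, where $\frac1{K+1}<\tau<\frac1K$ for an integer $K\ge2$ and $n\le H^K$, the best safe approximation ratio is $\Theta((\ln\ln H)^{2/K})$. The trade-off is a staircase, with a step at each reciprocal of an integer.

**(3) Strong Regularity (Theorem 11).** If the tester need only accept $\alpha$-strongly regular distributions, for any fixed $\alpha>0$, then $O(n+H)$ samples suffice. For $H=n$, both assumptions cost $\tilde O(n)$ samples when trusted. When tested, strong regularity costs $O(n)$ and regularity costs $n^{2-o(1)}$.

**(4) Many Markets (Theorem 12).** Suppose a seller sets prices in a large number of unrelated markets and has only a few samples from each. She can safely obtain a $1-\epsilon$ fraction of the total optimal revenue with $\Theta(\ln\ln\ln H)$ samples per market, and this is tight. A single market would require $\Omega(H)$.

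**Novelty of Results.** To our knowledge, no earlier tester-learner competes with the true optimal auction using fewer samples than assumption-free learning, and no earlier lower bound for this problem grows with the product of $n$ and $H$. Both directions rest on one extremal question: how large can the maximum of a random sequence be if its moments up to degree $K$ are those of a bounded monotone sequence? Lemmas 5 and 13 answer it from the two sides.

### 1.2. Related Works

Three bodies of work are closest to ours.

**Sample complexity of learning optimal auctions.** The model and the notion of strong regularity are due to Cole & Roughgarden (2014). Huang et al. (2015) treated a single buyer. Guo et al. (2019) proved the bounds $\tilde\Theta(n\epsilon^{-3})$ for regular distributions and $\tilde\Theta(nH\epsilon^{-2})$ for distributions on $[1,H]$. Feng & Jin (2024) extended several such results to weaker shape assumptions. These works trust the assumption they use. Our learners are assembled from known parts: capping and rounding (Devanur et al., 2016), Hellinger bounds for empirical product distributions (Guo et al., 2021a), and the guarded empirical reserve (Dhangwatnotai et al., 2015).

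**Testable learning.** Following Rubinfeld & Vasilyan (2023), Gollakota et al. (2023) developed testers based on moments and characterized the sample complexity of testable agnostic classification by Rademacher complexity. The closest work to ours is Kher & Zampetakis (2025), which builds on the robust learner of Guo et al. (2021b). We study the benchmark that they call *conventional*. Jiang et al. (2026) compute dual certificates of optimal revenue for a given multi-item prior, which is a computational question separate from the statistical one here.

**Moment matching and maximal inequalities.** Priors with matching moments are a standard source of lower bounds (Lepski et al., 1999; Raskhodnikova et al., 2009; Wu & Yang, 2019). Tian et al. (2017) use moments to learn about a population from few samples per individual. Our certificate adapts the dyadic chaining of Rademacher (1922) and Menshov (1923), and our hard instance uses the Hilbert kernel behind Menshov's example. Those results concern second moments. We need versions of every degree, with a sharp dependence on the degree.

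## 2. Preliminaries

### 2.1. Auction Model

One item is sold to $n$ bidders whose values are drawn from a product distribution $\mathbf D=\prod_iD_i$ on $[1,H]^n$, where $H\ge2$. A sample is a full vector of values. We write $q_i(p)=\Pr[v_i\ge p]$, and $\mathbf D\wedge L$ for the distribution of the values capped at $L$. Mechanisms are dominant strategy incentive compatible and individually rational. Without loss of generality, a bid of zero pays zero. The expected revenue of $M$ is $Rev(M,\mathbf D)$, and its maximum is $OPT(\mathbf D)\ge1$.

We use two standard facts.

- Every monotone allocation rule is implementable, and once the other bids are fixed, each bidder faces a random posted price (Myerson, 1981).
- $OPT$ is monotone under coordinatewise stochastic dominance (Devanur et al., 2016).

The first fact implies that $OPT(\mathbf D)\le\sum_i\sup_ppq_i(p)$. It also implies that adding $x\ge0$ to all values raises $OPT$ by at most $x$.

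### 2.2. Revenue-Optimal Auctions

We define regularity through the link function of Guo et al. (2021b).

**Definition 1 (Regularity).** *A distribution is regular if $h=1/q$ is convex on $\{p\ge0:q(p)>0\}$. A product distribution is regular if all its marginals are.*

**Definition 2 (Strong Regularity).** *For $\alpha\in(0,1/2]$, a distribution is $\alpha$-strongly regular if $q^{-(1-\alpha)}$ is convex on the same set.*

For smooth densities, these conditions say that the virtual value has slope at least $0$ and at least $\alpha$, respectively. Both allow an atom at the top of the support. Monotone hazard rate distributions satisfy both.

The next four lemmas are proved in Appendix A. Throughout, $\gamma\in(0,1/100]$ is an accuracy parameter.

**Lemma 1 (Regular Tails).** *For a regular distribution, $pq(p)$ is unimodal. If $q(L)<1$, then $pq(p)\le Lq(L)/(1-q(L))$ for all $p\ge L$.*

**Lemma 2 (Capping).** *For every product distribution and every $L>0$, with $Q=\sum_iq_i(L)$,*

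$$(1-Q)\,OPT(\mathbf D)\le OPT(\mathbf D\wedge L)+\sum_i\Big(\sup_{p\ge L}pq_i(p)-Lq_i(L)\Big).$$

**Lemma 3 (Choosing the Cap).** *From $O(\gamma^{-2})$ samples one can compute $L\ge2$ such that, with probability $0.99$, the quantities $Q=\sum_iq_i(L)$ and $V=OPT(\mathbf D\wedge L)$ satisfy*

$$Q\le4\gamma,\qquad\gamma L\le2V,\qquad(1-2\gamma)LQ\le V.\tag{1}$$

**Lemma 4 (Learning below a Cap).** *Given $L>0$ and $\zeta\in(0,1)$, a polynomial-time algorithm uses $O(n\zeta^{-3})$ samples and, with probability $0.99$, outputs $M$ with $Rev(M,\mathbf D)\ge OPT(\mathbf D\wedge L)-\zeta L$.*

### 2.3. Concentration Inequalities

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, an empirical distribution function from $m$ samples is uniformly within $x$ of the truth except with probability $2e^{-2mx^2}$ (Massart, 1990). By Bernstein's inequality, the average $\hat q$ of $m$ i.i.d. variables in $[0,1]$ with mean $q$ satisfies

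$$\Pr\big[|\hat q-q|>\gamma q+\xi\big]\le2e^{-m\gamma\xi/3}.\tag{2}$$

## 3. Testable Learning against the True Optimum

**Definition 3 (Tester-Learner).** *An $(m,\rho)$-tester-learner draws at most $m$ samples from a product distribution $\mathbf D$ on $[1,H]^n$. It outputs either NO, or YES together with a mechanism $M$, subject to two conditions.*

- *Soundness: For every $\mathbf D$, the probability that it outputs YES and $Rev(M,\mathbf D)<OPT(\mathbf D)/\rho$ is at most $0.1$.*
- *Completeness: For every regular $\mathbf D$, it outputs YES with probability at least $0.9$.*

*We write $m^*(n,H,\epsilon)$ for the least $m$ that admits $\rho=1/(1-\epsilon)$.*

Capping preserves regularity. Our algorithms therefore also apply to values in $[1,\infty)$, where they compete with $OPT(\mathbf D\wedge H)$ for any $H$ that the seller chooses. We will use the notation

$$\lambda=\ln\ln\ln H,\qquad\theta(\rho)=\operatorname{arccosh}\sqrt\rho,\qquad\text{so that}\quad\theta\big(\tfrac1{1-\epsilon}\big)=\operatorname{artanh}\sqrt\epsilon.$$

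## 4. A Tester for Revenue-Optimal Mechanisms

By Lemmas 2–4, the tester only has to certify that $\sum_i\sup_{p\ge L}pq_i(p)$ is not much larger than $\sum_iLq_i(L)$. Pooling the bidders is not enough, because each of them may have a different best price. Examining them one at a time takes about $nH$ samples.

There is a third option. With about $n^{1-1/K}H$ samples, a few bidders will have shown $K$ very high values. This allows us to estimate the average over bidders of a degree-$K$ polynomial in their tails. We need such a polynomial that is small on regular tails and that controls the maximum of every tail.

### 4.1. A Polynomial Certificate

Fix $K\ge2$, and let $J=2^d$ be the least power of two with $(1+\gamma)^J>H$. Let $T_k$ be the Chebyshev polynomial of degree $k$. For $x\ge0$ define

$$\psi(x)=\int_0^x\big(1+T_{K-2}(2u-1)\big)\,du,\qquad\Psi(x)=\int_0^x\sqrt{\psi'(u)}\,du.$$

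For $z=(z_0,\dots,z_J)$, our certificate is the degree-$K$ polynomial

$$G(z)=\sum_{[a,b]}(z_a-z_b)\big(\psi(z_a)-\psi(z_b)\big).$$

The sum is over the $2J-1$ dyadic intervals $[k2^s,(k+1)2^s]\subseteq[0,J]$ with $0\le s\le d$.

**Lemma 5 (Certificate).** *Let $z\ge0$ with $z_J=0$, and let $Z=\max(1,z_0,\dots,z_J)$.*

*(a) The function $\Psi^2$ is convex and increasing on $[1,\infty)$. Moreover, $\Psi(\rho)\ge(\rho/2)^{K/2}$ for $\rho\ge2$, and $\Psi(\rho)\ge\frac12(\rho-\rho')e^{(K-2)\theta(\rho')}$ for $1\le\rho'\le\rho$.*

*(b) We have $G(z)\ge0$, $\ \Psi(Z)^2\le2+(d+1)G(z)$, and $Z^K\le2^K(1+(d+1)G(z))$.*

*(c) If $z$ is unimodal, then $G(z)\le(d+1)(4Z)^K$. If also $Z=1$, then $G(z)\le4(d+1)$.*

*(d) The absolute values of the coefficients of $G$ sum to at most $2J\cdot6^K$.*

**Lemma 6 (Aggregation).** *Let $z_1,\dots,z_n$ be sequences as in Lemma 5, with corresponding values $Z_1,\dots,Z_n$. Let $w_i>0$ be weights with sum $W$. If $\Psi(\rho)\ge3(d+1)$ and $\sum_iw_iG(z_i)\le6(d+1)W$, then $\sum_iw_iZ_i\le\rho W$.*

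The proofs are in Appendix B. They explain the three logarithms. There are $J\approx\ln H$ prices, chaining over them loses a factor $d\approx\ln\ln H$, and a polynomial of degree $\ln d$ grows enough to recover that loss.

### 4.2. The Testing Algorithm

Let $\ell=K+\ln(400nJ)$. Let $m$ be $C\gamma^{-6}\ell\,(n+n^{1-1/K}H\ln^2H)$ rounded up to a multiple of $K$, where $C$ is a large absolute constant.

---
**Algorithm 1** Tester

**Require:** samples from $\mathbf D$, parameters $K$ and $\gamma$, and the cap $L$ of Lemma 3

**Ensure:** YES or NO

1. Set $p_j=L(1+\gamma)^j$ for $0\le j\le J$, $\ \xi=3\ell/(\gamma m)$, and $U=2\xi H/\gamma$.
2. Compute empirical tails $\hat q_i$ from $m$ fresh samples. Set $w_i=(1+8\gamma)L\,(\hat q_i(L)+\gamma^2/n)$ and $W=\sum_iw_i$.
3. **If** $p_j\hat q_i(p_j)>(1+\gamma)w_i+\xi H$ for some $i,j$, **return** NO.
4. Draw $K$ fresh batches of $m/K$ samples. With $\hat q_i^{(k)}$ the empirical tail in batch $k$, set $\hat z_{ij}^{(k)}=p_j\hat q_i^{(k)}(p_j)/w_i$.
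5. Call bidder $i$ *light* if $w_i<U/2$. For each light $i$, obtain $\hat G_i$ from $G$ by replacing each monomial $z_{j_1}\cdots z_{j_k}$ with $\hat z_{ij_1}^{(1)}\cdots\hat z_{ij_k}^{(k)}$.
6. **Return** YES if $\sum_{i\text{ light}}w_i\hat G_i\le5(d+1)W$, and NO otherwise.
---

## 5. Testable Learning for Optimal Auctions

The learner ignores everything above the cap.

---
**Algorithm 2** Learner

**Require:** samples from $\mathbf D$, the parameter $\gamma$, and the cap $L$

**Ensure:** a mechanism $M$

1. Draw $O(n\gamma^{-6})$ fresh samples. Cap each value at $L$ and round it down to a multiple of $\gamma^2L/3$.
2. **Return** Myerson's auction for the product of the empirical marginals, run on bids that are capped and rounded in the same way.
---

This is the algorithm of Lemma 4 with $\zeta=\gamma^2$. The pair is analyzed in Appendix C.

**Theorem 7.** *Suppose $\Psi(\rho)\ge3(d+1)$. Then Algorithms 1 and 2 form an $(O(m),(1+O(\gamma))\rho)$-tester-learner whose running time is polynomial in $m$. Its failure probabilities are at most $0.04$.*

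Combining this with the lower bound of Section 8 gives our main theorem and its counterpart for fixed $K$.

**Theorem 8 (Main Theorem).** *For all $\epsilon,\kappa\in(0,1)$ there are $C$ and $H_0$ such that, whenever $H\ge H_0$ and $n\ge e^{\sqrt{\ln H}}$,*

$$n^{1-(1+\kappa)\beta}H\ \le\ m^*(n,H,\epsilon)\ \le\ n^{1-(1-\kappa)\beta}H+Cn\ln n,\qquad\beta=\frac{\operatorname{artanh}\sqrt\epsilon}{\ln\ln\ln H}.$$

**Theorem 9.** *Fix an integer $K\ge2$ and $\tau\in(\frac1{K+1},\frac1K)$. For large $H$ and $e^{\sqrt{\ln H}}\le n\le H^K$, the best ratio achieved by a tester-learner with $n^{1-\tau}H$ samples is $\Theta((\ln\ln H)^{2/K})$.*

For regular bidders, a second-price auction with a suitable anonymous reserve earns at least $OPT/e$ (Alaei et al., 2019). Kher & Zampetakis (2025) test this conclusion against nearby regular distributions. We obtain the cost of testing it against the true optimum.

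**Corollary 10.** *Fix $\epsilon\in(0,1)$, and let $H$ be large and $n\ge e^{\sqrt{\ln H}}$. Up to an additive $O(n\ln n)$, the number of samples needed by a tester-learner that outputs an anonymous reserve auction with ratio $e/(1-\epsilon)$ is $n^{1-\Theta(1/\lambda)}H$.*

These three statements are proved in Appendix F.

## 6. A Tester for Strongly Regular Distributions

A strongly regular distribution has little *welfare* in its tail. Welfare bounds revenue and is linear in the distribution, so in this case the bidders can be pooled. The proof is in Appendix G.

**Theorem 11.** *Fix $\alpha\in(0,1/2]$ and $\epsilon\in(0,1)$, and require completeness only for $\alpha$-strongly regular bidders. Then for all $n$ and $H$ there is a polynomial-time $(O(n+H),\frac1{1-\epsilon})$-tester-learner.*

## 7. A Tester for Many Markets

Now let each $D_i$ describe the buyer in a separate market with its own item. The seller posts a price in each market, possibly at random, and the benchmark is $\sum_i\max_ppq_i(p)$. Definition 3 is otherwise unchanged, so $m$ is the number of samples *per market*. The proof is in Appendix H.

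**Theorem 12.** *Fix $\epsilon\in(0,1)$. There is a constant $C$ such that, for large $H$ and every $n\ge H^{C\lambda}$, the least $m$ admitting an $(m,\frac1{1-\epsilon})$-tester-learner for $n$ markets satisfies*

$$(1-o(1))\,\frac{\ln\ln\ln H}{\operatorname{artanh}\sqrt\epsilon}\ \le\ m\ \le\ C\ln\ln\ln H.$$

## 8. Information-Theoretic Lower Bound

We describe a tail by a vector $b$, where $b_l$ is roughly the drop in $pq(p)$ at the $l$-th price scale. Nonnegative vectors will give regular distributions. Fix $N\ge2$, let $\Sigma$ be the probability simplex on the indices $\{-2N,\dots,2N+1\}$, and define

$$b_l(t)=\frac\eta{l-t}\quad(|l|\le2N),\qquad b_{2N+1}(t)=1-\sum_{|l|\le2N}b_l(t).$$

Let $\mathcal S$ be the set of the $2N$ points of $\mathbb Z+\frac12$ with $|t|<N$. For $t\in\mathcal S$ we call $b(t)$ a *peak*. Along a peak, revenue climbs by about $\eta\ln N$ as the scale approaches $t$, and then falls back. Low-degree moments cannot detect a peak whose location is random.

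**Lemma 13 (Moment Matching).** *There is an absolute constant $C_0$ with the following property. Let $K,N\ge2$ and $1<\rho_1<\rho_2$, and set $\eta=(\rho_1-1)/\ln N$. Suppose that*

$$\Delta:=C_0\left(\eta K^2+\Big(\frac\eta{\rho_2-\rho_1}\Big)^2e^{2K\theta(\rho_2)}\right)\le\frac12.$$

*Then there are finitely supported distributions $\mu_0$ on $\Sigma$, and $\mu_1$ on $\Sigma$ together with the peaks, that agree on all polynomials of degree at most $K$. The peaks have mass at least $1-\Delta/2$ under $\mu_1$.*

The square in the second term is what makes the exponent match the upper bound. It comes from a residue computation in which all first-order terms cancel.

**Theorem 14.** *Let $N=\lfloor(\ln H)^{1/4}\rfloor$ and $n\ge e^{\sqrt{\ln H}}$, and let $K,\rho_1,\rho_2$ satisfy the hypothesis of Lemma 13. If*

$$m\le\frac{n^{1-1/(K+1)}H}{2^{4N+2}\ln^2H},$$

*then every $(m,\rho)$-tester-learner has $\rho\ge(1-o(1))(1-\Delta)\rho_1$. The $o(1)$ term tends to zero as $H\to\infty$, uniformly in the other parameters.*

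The proofs are in Appendices D and E.

## 9. Conclusion

A seller can use regularity safely while competing with the true optimal auction, and we have determined how much data this saves. The saving is complete for very large populations and subpolynomial when $n$ is polynomial in $H$. Strong regularity, by contrast, can be verified at an additive cost.

Three questions remain. First, our bounds fix $\epsilon$ and let $H$ grow, so the regime of very small $\epsilon$ is open, as is the necessity of the logarithm in the additive term. Second, the two constants in Theorem 12 differ. Third, we assume throughout that bidders are independent and want a single item, and we do not know the cost of safety with several items.

## Impact Statement

The results here are mathematical and concern the amount of data needed to validate a modeling assumption. We foresee no direct societal risk from them.

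# Appendix: Missing Proofs

## A. Proof of Lemmas 1–4

*Proof of Lemma 1.* For $x>0$, the set $\{p:pq(p)\ge x\}=\{p:p\ge xh(p)\}$ is an interval because $h$ is convex. This is unimodality. Next, suppose $p\ge L$ and $q(p)>0$. Convexity and $h(0)=1$ give $h(p)\ge(p/L)(h(L)-1)$. Hence $pq(p)\le L/(h(L)-1)=Lq(L)/(1-q(L))$. $\square$

*Proof of Lemma 2.* Let $M$ be optimal for $\mathbf D$. Define $M'$ to allocate as $M$ does when all bids are below $L$. If exactly one bid is at least $L$, that bidder wins. If several are, nobody wins. This rule is monotone and depends only on the capped bids, so it earns at most $OPT(\mathbf D\wedge L)$.

Fix bids $v_{-i}$ that are all below $L$. The random price $p$ that $M$ offers to bidder $i$ becomes $\min(p,L)$ under $M'$. Her expected payment therefore falls by at most $\sup_{p\ge L}pq_i(p)-Lq_i(L)$.

It remains to bound the payments that $M$ collects from a bidder while some *other* bidder $j$ has $v_j\ge L$. Fixing $v_j$ turns $M$ into a mechanism for the remaining bidders, which earns at most $OPT(\mathbf D)$. These payments thus total at most $\sum_jq_j(L)\,OPT(\mathbf D)$. $\square$

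*Proof of Lemma 3.* Let $L/2$ be the largest $x$ such that $\max_iv_i\ge x$ in at least a $2\gamma$ fraction of the samples. By DKW with accuracy $\gamma$,

$$\Pr[\max_iv_i\ge L/2]\ge\gamma\qquad\text{and}\qquad1-e^{-Q}\le\Pr[\max_iv_i\ge L]\le3\gamma.$$

So $Q\le4\gamma$. Offering the price $L/2$ to each bidder in turn gives $V\ge\gamma L/2$. Offering $L$ gives $V\ge L(1-e^{-Q})\ge(1-2\gamma)LQ$. $\square$

*Proof of Lemma 4.* Cap the values at $L$ and round them down to multiples of $\zeta L/3$. By the facts in Section 2.1, rounding lowers $OPT(\mathbf D\wedge L)$ by at most $\zeta L/3$.

Each rounded marginal $f$ has $k\le4/\zeta$ support points. Its empirical version from $m$ samples satisfies

$$\mathbb E\sum_x\Big(\sqrt{\hat f(x)}-\sqrt{f(x)}\Big)^2\le\sum_x\frac{\mathbb E(\hat f(x)-f(x))^2}{f(x)}\le\frac km.$$

The squared Hellinger distance on the left is subadditive over products and bounds the squared total variation distance. By Markov's inequality, with $m=900nk/\zeta^2$ the two product distributions are within total variation $\zeta/3$ with probability $0.99$. Revenues lie in $[0,L]$, so the optimal auction for the empirical product loses at most a further $2\zeta L/3$. $\square$

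## B. Proof of Lemmas 5 and 6

*Proof of Lemma 5.* On $[0,1]$ we have $0\le\psi'\le2$. For $x=\cosh^2\theta\ge1$ we have $2x-1=\cosh2\theta$, and so

$$\sqrt{\psi'(x)}=\sqrt2\cosh\big((K-2)\theta\big).$$

(a) This expression is positive and nondecreasing in $x$, so $\Psi$ and $\Psi^2$ are convex and increasing on $[1,\infty)$. It is at least $\cosh^{K-2}\theta=x^{(K-2)/2}$, and at least $e^{(K-2)\theta}/2$. Integrate these bounds over $[\rho/2,\rho]$ and $[\rho',\rho]$, respectively.

(b) By Cauchy–Schwarz, $(x-y)(\psi(x)-\psi(y))\ge(\Psi(x)-\Psi(y))^2$ for $x,y\ge0$. In particular, every term of $G$ is nonnegative. Each interval $[j,J]$ splits into at most $d+1$ dyadic intervals, and $\Psi(z_J)=0$. A second application of Cauchy–Schwarz gives

$$\Psi(z_j)^2\le(d+1)G(z)\quad\text{for all }j.$$

The second claim follows because $\Psi(1)^2\le2$. The third is trivial for $Z\le2$, and follows from (a) for $Z>2$.

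(c) A unimodal sequence in $[0,Z]$ has total variation at most $2Z$. So $\sum(z_a-z_b)^2\le2Z^2$ on each of the $d+1$ levels. It remains to multiply by the maximum of $\psi'$ on $[0,Z]$. This is at most $2$ when $Z=1$, and at most $2(4Z)^{K-2}$ in general.

(d) The coefficients of $T_k(2x-1)$ alternate in sign, so their absolute values sum to $|T_k(-3)|\le6^k$. Each term of $G$ therefore contributes at most $8\cdot6^{K-2}\le6^K$. $\square$

*Proof of Lemma 6.* By Jensen's inequality and Lemma 5(a,b),

$$\Psi\Big(\sum_i\frac{w_i}WZ_i\Big)^2\le2+6(d+1)^2\le\Psi(\rho)^2.\qquad\square$$

## C. Proof of Upper Bound for Testable Learning

*Proof of Theorem 7.* Write $r_{ij}=p_jq_i(p_j)$ and $z_{ij}=r_{ij}/w_i$. Both $r_{ij}$ and its estimates vanish when $p_j>H$. In particular, $z_{iJ}=0$.

We condition on (1), on the success of Lemma 4, and on

$$|\hat q_i(p_j)-q_i(p_j)|\le\gamma q_i(p_j)+\xi\quad\text{for all }i,j.\tag{3}$$

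By (2), the last event fails with probability at most $4nJe^{-\ell}\le0.01$.

**The weights.** Our choice of $m$ gives $\xi\le\gamma^2/n$. From (1) and (3),

$$w_i\ge\max\Big\{\frac{Lq_i(L)}{1-4\gamma},\frac{\gamma^2}n\Big\},\qquad W\le(1+8\gamma)L\big((1+\gamma)Q+2\gamma^2\big)\le LQ+O(\gamma)V.\tag{4}$$

If line 3 does not reject, then (3) gives $(1-\gamma)r_{ij}\le(1+\gamma)w_i+\gamma U$. Hence

$$r_{ij}\le U\ \text{ for light }i,\qquad r_{ij}\le(1+5\gamma)w_i\ \text{ for all other }i.\tag{5}$$

**The statistic.** Assume (5), and condition on everything before line 4. Let $\hat S=\sum_{i\text{ light}}w_i\hat G_i$. The batches are independent, so $\hat S$ has mean $S=\sum_{i\text{ light}}w_iG(z_i)$.

Since $\ell\ge K$, we have $KH/m\le U$. For light $i$ it follows that

$$\mathbb E\big(\hat z_{ij}^{(k)}\big)^2\le z_{ij}\Big(z_{ij}+\frac{KH}{mw_i}\Big)\le\frac{2Z_iU}{w_i}.$$

The right side exceeds $1$, so each monomial of $\hat G_i$ has second moment at most $(2Z_iU/w_i)^K$. By Minkowski's inequality and Lemma 5(d),

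$$\mathbb E\,\hat G_i^2\le4J^2\,36^K(2Z_iU/w_i)^K.$$

Put $B=2Un/\gamma^2=12\ell Hn/(\gamma^4m)$. Since $w_i\ge\gamma^2/n$ and $W\ge\gamma^2$, we have $w_i(2U/w_i)^K\le B^KW/n$. The bidders are independent, so Lemma 5(b) yields

$$\operatorname{Var}\hat S\le\frac{4J^2(36B)^K}n\,W\sum_{i\text{ light}}w_iZ_i^K\le\frac{4J^2(d+1)(72B)^K}n\,W(W+S).$$

Now $d+1\le J=O(\gamma^{-1}\ln H)$. For $C$ large, our choice of $m$ gives $72B\le n^{1/K}/(200J^{3/2})$. As $K\ge2$, this implies $\operatorname{Var}\hat S\le10^{-4}W(W+S)$. By Chebyshev's inequality, with probability $0.99$,

$$|\hat S-S|\le(W+S)/10.\tag{6}$$

**Completeness.** Let $\mathbf D$ be regular. By Lemma 1, (1) and (4), each $z_i$ is unimodal and $r_{ij}\le w_i$. By (3), line 3 does not reject. Lemma 5(c) gives $S\le4(d+1)W$, and then (6) gives $\hat S\le5(d+1)W$.

**Soundness.** Suppose the tester accepts. Then (6) gives $S\le6(d+1)W$. Apply Lemma 6, using the zero sequence for each bidder who is not light. Together with (5) and the spacing of the grid, it gives

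$$\sum_i\sup_{p\ge L}pq_i(p)\le(1+\gamma)\sum_i\max_jr_{ij}\le(1+\gamma)(1+5\gamma)\rho W.$$

Note that $\rho>1$, because $\Psi(1)\le\sqrt2$. By Lemma 2, (4) and (1),

$$(1-4\gamma)\,OPT(\mathbf D)\le V+(\rho-1)LQ+O(\gamma)\rho V\le(1+O(\gamma))\rho V.$$

Finally, $Rev(M,\mathbf D)\ge V-\gamma^2L\ge(1-2\gamma)V$. We used four events, each of which fails with probability at most $0.01$. $\square$

## D. Proof of Lemma 13

We first bound the growth of a polynomial outside the simplex. The bound is known (Baran, 1988), and we include a short proof.

**Claim 15.** *Let $P$ have degree at most $K$ and satisfy $|P|\le1$ on $\Sigma$. For every complex vector $b$ with $\sum_lb_l=1$,*

$$|P(b)|\le\exp\big(K\operatorname{arccosh}\|b\|_1\big).$$

*Proof.* Write $b_l=(x_l+\mathrm iy_l)^2$ with $x,y$ real. Then $\|x\|_2^2-\|y\|_2^2=1$ and $x\perp y$. So $x=e\cosh s$ and $y=f\sinh s$ for some orthonormal $e,f$ and some $s\ge0$, and $\|b\|_1=\cosh2s$.

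Consider $g(\varphi)=P\big(((e_l\cos\varphi+f_l\sin\varphi)^2)_l\big)$. This is a trigonometric polynomial of degree at most $2K$. For real $\varphi$ its argument lies in $\Sigma$, so $|g(\varphi)|\le1$. The maximum principle gives $|P(b)|=|g(\mathrm is)|\le e^{2Ks}$. $\square$

*Proof of Lemma 13.* Put $\sigma=\rho_2-\rho_1$ and $\Lambda=e^{2K\theta(\rho_2)}=\exp(K\operatorname{arccosh}(2\rho_2-1))$. All implied constants below are absolute. By taking $C_0$ large, we may assume that $\eta K^2$ and $\eta/\sigma$ are smaller than any required absolute constant.

Let $b^\circ$ be the vertex of $\Sigma$ at index $2N+1$. Let $P$ be as in Claim 15, and set $F(t)=P(b(t))-P(b^\circ)$. We will show that

$$\Big|\frac1{2N}\sum_{t\in\mathcal S}F(t)\Big|\le\Delta.\tag{7}$$

The function $F$ is rational, with poles only at integers. The function $\pi\tan\pi t$ has residue $-1$ at each point of $\mathbb Z+\frac12$ and vanishes at each integer. Let $\Gamma$ be the boundary of the square $|\operatorname{Re}t|,|\operatorname{Im}t|\le N'$, where $N'=N+\frac14$. By the residue theorem,

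$$\sum_{t\in\mathcal S}F(t)=\sum_{|j|\le N}\operatorname*{Res}_{t=j}\big(F(t)\,\pi\tan\pi t\big)-\frac1{2\pi\mathrm i}\oint_\Gamma F(t)\,\pi\tan\pi t\,dt.\tag{8}$$

**The residues.** Fix an integer $j$ with $|j|\le N$. Define the real vector $b^j$ by $b^j_l=\eta/(l-j)$ for $|l|\le2N$ with $l\ne j$, by $b^j_j=0$, and by choosing the last coordinate so that the entries sum to $1$.

In the sum $\sum_{l\ne j}1/(l-j)$, the terms symmetric about $j$ cancel. At most $2N$ terms remain, each of size at most $1/N$. So the last coordinate is within $2\eta$ of $1$, and

$$\|b^j\|_1\le1+2\eta\ln N+O(\eta)\le2\rho_1-1+\sigma.$$

Let $u(t)=b(t)-b^j$, whose coordinates sum to zero. On the circle $|t-j|=\frac14$,

$$\|u(t)\|_1\le2\eta\Big(4+\sum_{l\ne j}\frac{1/4}{|l-j|\,(|l-j|-1/4)}\Big)\le C_1\eta.$$

By Claim 15, the polynomial $x\mapsto P(b^j+xu(t))$ is bounded by $\Lambda$ on the disc of radius $R=\sigma/(C_1\eta)\ge2$. Cauchy's estimates give

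$$\big|P(b(t))-P(b^j)-\nabla P(b^j)\cdot u(t)\big|\le\Lambda\sum_{k\ge2}R^{-k}\le2\Lambda/R^2.$$

Inside the circle, the constant and linear terms have at most a simple pole at $j$. This pole is cancelled by the zero of $\tan\pi t$, so those terms contribute nothing to the residue. Since $|\tan\pi t|\le1$ on the circle, the residue at $j$ is $O(\Lambda\eta^2/\sigma^2)$.

**The contour.** On $\Gamma$ we have $|\tan\pi t|\le2$ and $|l-t|\ge\max(\frac14,|\operatorname{Im}t|,|l-\operatorname{Re}t|)$. For nonreal $t\in\Gamma$, put $\omega=1+\ln(N'/|\operatorname{Im}t|)\ge1$. Then

$$\|b(t)-b^\circ\|_1\le2\eta\sum_{|l|\le2N}\frac1{|l-t|}\le C_2\eta\omega.$$

Let $r=\omega/(8K^2)$, which exceeds $C_2\eta\omega$. Consider complex vectors with coordinate sum $1$ within $\ell_1$ distance $r$ of $b^\circ$. Since $\operatorname{arccosh}(1+r)\le\sqrt{2r}$, Claim 15 gives $|P|\le e^{\omega/2}$ on these vectors. The Schwarz lemma, on the complex line through $b^\circ$ and $b(t)$, then gives

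$$|F(t)|\le2e^{\omega/2}\cdot\frac{C_2\eta\omega}r=O\Big(\eta K^2\sqrt{N'/|\operatorname{Im}t|}\Big).$$

The integral in (8) is therefore $O(N\eta K^2)$. Together with the bound on the residues, this proves (7).

**The priors.** Consider the real polynomials of degree at most $K$ on the affine hull of $\Sigma$, with the supremum norm on $\Sigma$. By (7), the functional

$$P\mapsto\mathbb E_{t\in\mathcal S}P(b(t))-P(b^\circ)$$

has norm at most $\Delta$. By the Hahn–Banach and Carathéodory theorems, it is integration against a finitely supported signed measure $\nu^+-\nu^-$ on $\Sigma$ of total variation at most $\Delta$. It vanishes on constants, so $\nu^+$ and $\nu^-$ have a common mass $x\le\Delta/2$. Take

$$\mu_0=\frac{\delta_{b^\circ}+\nu^+}{1+x},\qquad\mu_1=\frac{\mathrm{Unif}\{b(t):t\in\mathcal S\}+\nu^-}{1+x}.\qquad\square$$

## E. Proof of Lower Bound for Testable Learning

We first turn vectors into distributions. Let $Y=H/2$, $a_l=2^{l-2N-1}Y$, and $a=a_{-2N}=H/2^{4N+2}$. For a parameter $0<c\le a$, define

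$$q_b(y)=\begin{cases}\min(1,c/y),&0\le y\le a,\\[2pt]c\,y^{-2}\sum_lb_l\min(y,a_l),&a\le y\le Y,\\[2pt]q_b(Y)\,(3-2y/Y),&Y\le y\le3Y/2.\end{cases}$$

This function is continuous in $y$ and affine in $b$. For $C_0$ large, we may assume $\eta\le1/20$ and $4\eta\le\Delta/2$. Every peak has $\|b\|_1\le s$, for some $s=O(\ln N)$ with $s\ge1$.

**Claim 16.** *Let $b$ lie in the convex hull of $\Sigma$ and the peaks. Then $q_b$ is the tail function of a random variable $X_b$ with a density, and $\sup_yyq_b(y)\le c\|b\|_1$. If $b\in\Sigma$, then $X_b$ and $1+X_b$ are regular. If $b$ is a peak, then $yq_b(y)\ge c(1-\Delta/2)\rho_1$ for some $y\ge a$.*

*Proof.* On $[a_j,a_{j+1}]$ we have

$$q_b(y)=c\Big(\frac{S_j}y+\frac{B_j}{y^2}\Big),\qquad S_j=\sum_{l>j}b_l,\qquad B_j=\sum_{l\le j}b_la_l.$$

For $b\in\Sigma$ this is positive and decreasing.

For a peak, $S_j=1+\eta\sum_{l\le j}1/(t-l)$. This rises until $j=t-\frac12$, where it is at least $1+\eta\ln N=\rho_1$. It then falls to $S_{2N}$, which is at least $1-2\eta$ by the cancellation used in Appendix D. Also $|b_l|\le2\eta$ for $|l|\le2N$, so $|B_j|\le4\eta y$. It follows that $q_b>0$ and $-q_b'\ge c(1-10\eta)/y^2>0$. At $y=a_{t-1/2}$ we get $yq_b(y)\ge c(\rho_1-4\eta)$, which is the last assertion. Validity extends to the convex hull by mixing.

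The bound $yq_b(y)\le c\|b\|_1$ is immediate for $y\le Y$, and $y(3-2y/Y)$ decreases beyond $Y$.

For regularity, let $b\in\Sigma$. Then $g(y)=\sum_lb_l\min(y,a_l)$ is concave and nondecreasing. On $(0,Y]$ we have $1/q_b=\max\{1,y^2/(cg(y))\}$. This is convex, because $y^2/w$ is jointly convex and decreasing in $w>0$. Its logarithmic derivative just to the left of $Y$ is at most $2/Y$. The last piece of $1/q_b$ is convex and starts with logarithmic derivative $2/Y$. So $1/q_b$ is convex. It is also nondecreasing, so shifting by $1$ preserves convexity. $\square$

Call a sample of $X_b$ *high* if it exceeds $a$. This has probability $c/a$ for every $b$.

**Claim 17.** *Draw $b$ from $\mu_0$ or $\mu_1$, and then draw $m$ samples of $X_b$. Conditioned on at most $K$ of them being high, the samples have the same law under both priors. If at most $K-1$ are high, then the posterior mean of $b$ under $\mu_1$ lies in $\Sigma$ almost surely.*

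*Proof.* Below $a$, the density does not depend on $b$. So if $k$ samples are high, the likelihood $\mathcal L(b)$ is a polynomial of degree at most $k$. For $k\le K$ it has the same mean under both priors. For $k\le K-1$, the posterior mean is

$$\frac{\mathbb E_{\mu_1}[b\,\mathcal L(b)]}{\mathbb E_{\mu_1}\mathcal L(b)}=\frac{\mathbb E_{\mu_0}[b\,\mathcal L(b)]}{\mathbb E_{\mu_0}\mathcal L(b)}\in\Sigma.\qquad\square$$

*Proof of Theorem 14.* Let $A=\ln H$ and $c=A/n$. Draw $b^{(1)},\dots,b^{(n)}$ independently from one of the two priors, and let $D_i$ be the law of $1+X_{b^{(i)}}$. For large $H$ these distributions are supported in $[1,H]$.

**The tester accepts.** Each bidder has $\chi=mc/a\le n^{-1/(K+1)}/\ln H$ high samples in expectation. The probability that some bidder has more than $K$ is at most $n\chi^{K+1}=o(1)$. By Claim 17, the laws of the data under the two priors are within total variation $o(1)$. Under $\mu_0$ the instance is regular. Hence under $\mu_1$ the algorithm accepts with probability at least $0.9-o(1)$. From now on we work under $\mu_1$.

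**The optimum is large.** With probability $1-o(1)$, at least $(1-\Delta/2-o(1))n$ bidders have peaks. Offer each of them in turn the price $1+y$, with $y$ as in Claim 16. Each finds the item available with probability at least $1-A/a=1-o(1)$. Therefore

$$OPT(\mathbf D)\ge(1-o(1))(1-\Delta/2)^2\rho_1A\ge(1-o(1))(1-\Delta)\rho_1A.\tag{9}$$

**The learned revenue is small.** Condition on the samples and the algorithm's coins, which fixes $M$. The vectors $b^{(i)}$ remain independent. Let $\bar b^{(i)}$ be their posterior means. Revenue is affine in each $b^{(i)}$, so the conditional mean of $Rev(M,\mathbf D)$ is the revenue of $M$ on the instance given by the $\bar b^{(i)}$. By Section 2.1 and Claim 16, this is at most $1+c\sum_i\|\bar b^{(i)}\|_1$.

Let $f$ be the fraction of bidders with at least $K$ high samples. By Claim 17, the last bound is at most $1+A(1+sf)$. We have $\mathbb Ef\le\chi\le1/\ln H$ and $s=O(\ln\ln H)$. So the conditional mean is at most $(1+o(1))A$ with probability $1-o(1)$.

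We next bound the conditional variance. Changing one $b^{(i)}$ has two effects on revenue.

- Bidder $i$'s expected payment changes only at prices above $1+a$, where it lies in $[0,2cs]$.
- The law of $v_i$ moves by at most $c/a$ in total variation. For each fixed $v_i$, the other bidders pay at most $1+As\le a$ in expectation. So their payments change by at most $c$.

By the Efron–Stein inequality, the variance is at most $n(3cs)^2=9A^2s^2/n=o(A^2)$. Thus, except with probability $o(1)$, any mechanism that is output satisfies

$$Rev(M,\mathbf D)\le(1+o(1))A.\tag{10}$$

By soundness, there is positive probability that the algorithm accepts, that $Rev(M,\mathbf D)\ge OPT(\mathbf D)/\rho$, and that (9) and (10) both hold. The theorem follows. $\square$

## F. Proof of Theorems 8 and 9 and Corollary 10

Since $\ln H\le\ln^2n$, both $\ln^5n$ and $2^{4N+2}\ln^2H$ are $n^{o(1/\lambda)}$ as $H\to\infty$, uniformly in $n$.

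*Proof of Theorem 8.* Write $\theta^*=\operatorname{artanh}\sqrt\epsilon$.

For the upper bound, choose $1<\rho'<\rho<\frac1{1-\epsilon}$ with $\theta(\rho')>(1-\kappa/2)\theta^*$. Choose $\gamma$ so that the ratio in Theorem 7 is at most $\frac1{1-\epsilon}$. We have $\ln(d+1)=\lambda+O(1)$. By Lemma 5(a), the condition $\Psi(\rho)\ge3(d+1)$ holds for some $K=\lambda/\theta(\rho')+O(1)$. For large $H$, this gives $1/K\ge(1-\kappa/2)\beta$ and $\ell=O(\ln n)$. The number of samples is

$$O\big(n\ln n+n^{1-1/K}H\ln^5n\big)\le Cn\ln n+n^{1-(1-\kappa)\beta}H.$$

For the lower bound, choose $\frac1{1-\epsilon}<\rho_1<\rho_2<\rho_3$ with $\theta(\rho_3)=(1+\kappa/2)\theta^*$, and let $K=\lfloor\lambda/\theta(\rho_3)\rfloor$. Since $\ln N=\Theta(e^\lambda)$,

$$\Delta=O\Big(\lambda^2e^{-\lambda}+e^{-2\lambda(1-\theta(\rho_2)/\theta(\rho_3))}\Big)=o(1).$$

Also $1/(K+1)\le(1+\kappa/2)\beta$. So for large $H$, Theorem 14 applies to every $m\le n^{1-(1+\kappa)\beta}H$. It gives a ratio of at least $(1-o(1))\rho_1>\frac1{1-\epsilon}$. $\square$

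*Proof of Theorem 9.* Apply Theorem 7 with $\gamma=1/100$ and $\rho=2(3(d+1))^{2/K}$, which is admissible by Lemma 5(a). Since $n\le H^K$, the number of samples is $O(n^{1-1/K}H\ln^5n)\le n^{1-\tau}H$.

For the lower bound, take $\rho_1=c_K(\ln N)^{2/K}$ and $\rho_2=2\rho_1$. Then $\eta\le c_K$, $\ \eta/(\rho_2-\rho_1)\le1/\ln N$, and $e^{2\theta(\rho_2)}\le4\rho_2$. Hence $\Delta\le C_0(c_KK^2+(8c_K)^K)$, which is at most $\frac12$ for a small constant $c_K$. Since $\tau>1/(K+1)$, Theorem 14 applies. $\square$

*Proof of Corollary 10.* The lower bound is that of Theorem 8, which holds for every constant ratio and every kind of output.

For the upper bound, run the pair of Theorem 8 with accuracy $\epsilon/2$ to obtain $M$. By (2), a further $O(\gamma^{-2}H\ln J)$ samples estimate the revenue of $M$, and of every anonymous reserve $(1+\gamma)^j$ with $j\le J$, to within $2\gamma\,OPT(\mathbf D)$ with probability $0.99$. Output the reserve with the best estimate. Accept if the tester accepted and this estimate is at least $(1-\epsilon/4)/e$ times the estimate for $M$.

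Rounding a reserve down to the grid loses at most a factor of $1+\gamma$. So for small $\gamma$, regular inputs pass by the theorem of Alaei et al. (2019). On acceptance, the chosen reserve earns at least

$$\Big(\frac{(1-\epsilon/4)(1-\epsilon/2)}e-O(\gamma)\Big)OPT(\mathbf D)\ge\frac{1-\epsilon}e\,OPT(\mathbf D).\qquad\square$$

## G. Proof of Tester for Strongly Regular Distributions

*Proof of Theorem 11.* Take $L$ from Lemma 3 and set $\bar L=2L(\alpha\gamma)^{-1/\alpha}$. Learn $M$ by Lemma 4, with cap $\bar L$ and $\zeta=\gamma^2L/\bar L$. For fixed $\alpha$ and $\gamma$, this uses $O(n)$ samples.

Let $X=\sum_i(v_i-\bar L)_+$ and $\mu=\mathbb EX$. By independence, $\operatorname{Var}X\le H\mu$. By Chebyshev's inequality, the average $\hat\mu$ of $X$ over $\lceil400H/\gamma^2\rceil$ fresh samples satisfies $|\hat\mu-\mu|\le(\mu+\gamma^2L)/4$ with probability $0.99$. Accept if $\hat\mu\le11\gamma^2L$.

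**Completeness.** Let $u=q_i^{-(1-\alpha)}$, which is convex with $u(0)=1$. By (1), $u(L)\ge2$, so $u(p)\ge pu(L)/(2L)$ for $p\ge L$. Thus $q_i(p)\le q_i(L)(2L/p)^{1+\alpha}$ for $p\ge2L$. Integrating,

$$\mu\le\frac{2LQ}\alpha\Big(\frac{2L}{\bar L}\Big)^\alpha=2\gamma LQ\le8\gamma^2L.$$

So the tester accepts.

**Soundness.** Acceptance implies $\mu\le15\gamma^2L$. For $p\ge\bar L$,

$$pq_i(p)-\bar Lq_i(\bar L)\le(p-\bar L)q_i(p)\le\mathbb E(v_i-\bar L)_+.$$

Lemma 2 with cap $\bar L$ now gives

$$(1-4\gamma)\,OPT(\mathbf D)\le OPT(\mathbf D\wedge\bar L)+\mu\le Rev(M,\mathbf D)+16\gamma^2L.$$

By (1), $\gamma L\le2\,OPT(\mathbf D)$. Hence $Rev(M,\mathbf D)\ge(1-36\gamma)OPT(\mathbf D)$, and we take $\gamma=\epsilon/100$. $\square$

## H. Proof of Tester for Many Markets

*Proof of Theorem 12.* **Lower bound.** Take $N,K,\rho_1,\rho_2$ as in the lower bound of Theorem 8, so that $\Delta=o(1)$. Let market $i$ have value $X_{b^{(i)}}$ with $c=1$, which lies in $[1,H]$. Suppose $m\le K-1$.

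By Claim 17, the data have the same law under both priors, and every posterior mean under $\mu_1$ lies in $\Sigma$. So under $\mu_1$ the tester accepts with probability at least $0.9$. Given the data and the coins, the revenue of the chosen prices is a sum of independent terms in $[0,s]$, each with mean at most $1$. With probability $1-o(1)$ this sum is at most $(1+o(1))n$, while the optimum is at least $(1-o(1))\rho_1n$. This contradicts soundness. Hence $m\ge K$, and the bound follows because $\kappa$ was arbitrary.

**The algorithm.** Choose $\gamma$ and $\rho>1$ with $(1+\gamma)\rho/(1-12\gamma)\le1/(1-\epsilon)$. By Lemma 5(a), some $K=O(\lambda)$ satisfies $\Psi(\rho)\ge3(d+1)$. Use the grid $p_j=(1+\gamma)^j$. Let $m_1=C_3K$, where $C_3$ is large in terms of $\gamma$.

In each market, proceed as follows.

1. Sort $m_1$ samples as $v_{(1)}\ge\dots\ge v_{(m_1)}$. Choose $k\ge\gamma m_1$ to maximize $\hat r=kv_{(k)}/m_1$.
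2. Set the price $\hat p=v_{(k)}$ and the weight $w=(1+4\gamma)\hat r\in[1,2H]$.
3. With $z_j=p_jq(p_j)/w$, form the unbiased estimate $\hat G$ of $G(z)$ as in Algorithm 1, using $K$ fresh batches of one sample each.
4. With one more sample $v$, record $\hat s=\hat p\,\mathbf 1[v\ge\hat p]$.

Accept if $\sum_iw_i\hat G_i\le5(d+1)W$ and $\sum_i\hat s_i\ge(1-10\gamma)W$.

Consider the five quantities $w$, $w\hat G$, $wG(z)$, $\hat s$ and $\hat pq(\hat p)$. They are independent across markets and bounded in absolute value by $4JH(6H)^K=H^{O(\lambda)}$. For $n\ge H^{C\lambda}$, Hoeffding's inequality shows that with probability $0.99$ all five sums are within $\gamma n\le\gamma W$ of their means. We assume this from now on.

**Soundness.** The quantities $w\hat G$ and $wG(z)$ have equal means, as do $\hat s$ and $\hat pq(\hat p)$. So on acceptance, $\sum_iw_iG(z_i)\le6(d+1)W$, and the chosen prices earn at least $(1-12\gamma)W$. By Lemma 6, the optimum is at most $(1+\gamma)\rho W$.

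**Completeness.** Fix a regular market with optimal price $p^*$ and optimal revenue $r$. Let $\mathcal E$ be the event that the empirical tail of its first $m_1$ samples is uniformly within $\gamma^2$ of $q$. By DKW, $\Pr[\mathcal E^c]\le2e^{-2\gamma^4m_1}$.

There is a price $p$ with $q(p)\ge2\gamma$ and $pq(p)\ge(1-2\gamma)r$. If $q(p^*)\ge2\gamma$, take $p=p^*$. Otherwise, since $q$ is continuous on $[0,p^*]$, take $p<p^*$ with $q(p)=2\gamma$ and apply Lemma 1. On $\mathcal E$, this price shows that $\hat r\ge(1-3\gamma)r$. On $\mathcal E$ we also have $q(\hat p)\ge(1-\gamma)k/m_1$. So on $\mathcal E$,

$$r\le w\le(1+6\gamma)\,\hat pq(\hat p),\qquad\text{and hence}\qquad G(z)\le4(d+1).\tag{11}$$

To control $\mathcal E^c$, we bound both tails of $w$.

- Let $k_0=\lceil\gamma m_1\rceil$. Since $\hat r\le v_{(k_0)}$ and $q(xr)\le1/x$, we have $\Pr[\hat r\ge xr]\le(e/(\gamma x))^{k_0}$. So $\mathbb E(w/r)^2=O(\gamma^{-2})$.
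- For $p\le r\le p^*$, Lemma 1 gives $1-q(p)\le p/r$. Since $\hat r\ge v_{(\lceil m_1/2\rceil)}/2$, we have $\Pr[\hat r<r/x]\le(8/x)^{m_1/2}$. So $\mathbb E(r/w)^{2K}\le2\cdot8^{2K}$ once $m_1\ge8K$.

By Lemma 5(c), we always have $wG(z)\le(d+1)4^K(w+r(r/w)^K)$. For $C_3$ large, Cauchy–Schwarz therefore gives

$$\mathbb E[w\mathbf 1_{\mathcal E^c}]\le\gamma r,\qquad\mathbb E[wG(z)\mathbf 1_{\mathcal E^c}]\le\gamma(d+1)r.$$

By (11), $\mathbb Ew\ge r/2$. Combining these bounds with (11),

$$\mathbb E[wG(z)]\le(4+2\gamma)(d+1)\,\mathbb Ew,\qquad\mathbb E[\hat pq(\hat p)]\ge(1-8\gamma)\,\mathbb Ew.$$

Summing over markets and using the concentration of the five sums, both acceptance conditions hold. The algorithm uses $m_1+K+1=O(\lambda)$ samples per market. $\square$
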